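# Power Ramping versus Backoff in Spatiotemporal Models of the IoT Uplink: Constant-Power Optimality and a Critical Path-Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an isolated cell, random access carries more traffic when the devices use several power levels. This paper asks whether that gain survives in a cellular network. We use the decoupled spatiotemporal model of Gharbieh, ElSawy, Bader and Alouini, which assumes Rayleigh fading, full path-loss inversion and no interference cancellation. For path-loss exponents $2<\eta\le4$, and at every SINR threshold and noise power, we prove that one power level matches the throughput of any mixture of levels with no more attempts, peak power or mean power. This gives the stability frontier of all finite-state schemes under a peak constraint in closed form, and constant-power backoff attains it. For Poisson interference without noise, we find a necessary and sufficient condition for one level to be optimal. In this version of the model there is a critical exponent $\eta^*\in[5,5.6)$: several levels beat one at some threshold if and only if $\eta>\eta^*$. For $2<\eta\le5$, we also prove the absence of a gain without any approximation, for saturated memoryless access in noise-free lattice networks with sufficiently strong log-normal shadowing.

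**Index Terms:** IoT, random access, power ramping, backoff, capture, stability, stochastic geometry.

## I. Introduction

A device whose random access attempt fails can wait, or it can transmit with more power. The case for more power rests on capture, since a receiver can often decode the strongest of several unequal signals. Metzner [1] showed that two power classes raise the throughput of slotted ALOHA from $1/e$ to about $0.53$. LaMaire, Krishna and Zorzi [2] optimized the levels and their probabilities for one receiver, with and without Rayleigh fading. Further gains are available with interference cancellation [3], [4].

Gharbieh *et al.* [5], [6] compared power ramping, backoff and persistent transmission in a Poisson cellular uplink, and related models followed [7]. The results in [5] indicate that ramping enlarges the stability region at high signal-to-interference-plus-noise ratio (SINR) thresholds, while backoff does not enlarge it. That comparison uses one power ladder, whose top is 20 dB above the power of the other schemes. It leaves a natural question open: *among all ladders and all ways of combining them with backoff, which scheme has the largest stability region?*

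Optimality of a single level is known in other settings. Luo and Ephremides [8] prove it for one receiver, under a condition on the threshold, when packet lengths are tied to the powers. Inaltekin and Hanly [9] prove that binary power control maximizes the sum rate of one cell with known channels. In Poisson ad hoc networks, Zhang and Haenggi [10] show that random on-off policies are optimal for an individual link and form Nash equilibria, while Liu, Rong and Cui [11] obtain gains from levels adapted to the link distance.

These results do not settle the cellular case, where two effects compete. Within its own cell, the harm done by a transmission saturates as its power grows, and this is what makes unequal powers profitable. Outside the cell, the harm grows without bound. The path-loss exponent decides which effect wins.

### A. Methodology, Contribution, and Organization

We reduce the stability question to maximizing a non-concave throughput function over all power profiles. We then average over the levels of the *successful* packets, as in the Gibbs variational principle and the duality of geometric programming [12]. The contributions are as follows.

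- In the model of [5] with $2<\eta\le4$, every power profile is dominated by a single level (Theorem 1). Backoff attains the resulting stability frontier of all finite-state schemes (Theorem 2).
- For Poisson interference without noise, a test on pairs of levels decides whether one level is globally optimal (Theorem 3). It rests on a sharp matrix inequality that we have not found in the literature (Lemma 3).
- In the Poisson, noise-free version of the model, the capture gain appears at a critical exponent $\eta^*\in[5,5.6)$ (Theorem 4).
- For $2<\eta\le5$, there is no gain in an exact model of saturated memoryless access on a strongly shadowed, noise-free lattice (Theorem 5).

Section II describes the model and Section III develops the tools. Section IV gives the main results, Section V evaluates the frontier, and Section VI concludes.

## II. System Model and Assumptions

### A. Spatial & Physical Layer Parameters

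Base stations (BSs) and devices form independent planar Poisson processes, with $\tilde\alpha$ devices per BS and code. Each device attaches to its nearest BS and inverts its path loss, so that its mean received power equals a chosen *level* $\rho>0$. Fading is Rayleigh, the noise power is $\sigma^2\ge0$, and a packet is decoded when its SINR exceeds $\theta>0$. The path-loss exponent is $\eta>2$, and $\delta=2/\eta$. Define the intra-cell, inter-cell and total kernels

$$
\kappa(u)=\frac{u}{1+u},\qquad O(u)=\delta\int_0^1\frac{u\,t^{-\delta}}{1+ut}\,dt,\qquad K=\kappa+O. \tag{1}
$$

Thus $O(u)=\frac{2u}{\eta-2}\,{}_2F_1(1,1-\delta;2-\delta;-u)$, which is $\sqrt u\arctan\sqrt u$ for $\eta=4$.

A *profile* $\nu$ is a finite list of levels $\rho_m$ with loads $\nu_m>0$, measured in attempts per BS, code and slot. Write $|\nu|=\sum_m\nu_m$.

**Approximation 1** (from [5]). An attempt at level $\rho_m$ succeeds, independently of the past, with probability

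$$
p_m=e^{-\theta\sigma^2/\rho_m}\prod_k e^{-\nu_kO(\theta\rho_k/\rho_m)}\Big(1+\frac{\nu_k\,\kappa(\theta\rho_k/\rho_m)}{c}\Big)^{-c}. \tag{2}
$$

This is [5, Lemma 4], where $c=3.575$ comes from a gamma fit to the cell area. We take (2) as the definition of the model and make no further approximation. We also allow $c=\infty$, reading $(1+z/c)^{-c}$ as $e^{-z}$, which corresponds to Poisson intra-cell interference. For a single level $\rho$ with load $G$, (2) becomes

$$
p(G,\rho)=e^{-\theta\sigma^2/\rho-GO(\theta)}\big(1+G\kappa(\theta)/c\big)^{-c}. \tag{3}
$$

### B. MAC Layer Parameters

Each device has an infinite buffer and receives a packet with probability $a\in(0,1)$ per slot. A *scheme* has finitely many phases, each of which is silent or transmits at a fixed level. A packet starts service in a phase drawn from a fixed distribution. After each slot without a success, the phase moves according to a fixed stochastic matrix. The queue is therefore of type Geo/PH/1.

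This class contains the schemes of [5] and their combinations. We refer to three members.

1. The **baseline scheme** always transmits at one level.
2. The **power-ramping scheme** moves cyclically through $\rho_1<\dots<\rho_M$ on failures, starting each packet at $\rho_1$.
3. The **backoff scheme** uses one level. After a failure it retransmits in each subsequent slot with probability $q$. This is the backoff of [5] without its deterministic part.

Let $\Pi_m$ be the probability that a device is backlogged and in phase $m$. The transmitting phases give the profile $\nu_m=\tilde\alpha\Pi_m$. The iteration of [5] computes (2) from $\boldsymbol\Pi$ and then recomputes $\boldsymbol\Pi$ from the stationary queue. If that queue is not positive recurrent, it uses a permanently backlogged device instead. A *solution* is a fixed point of this iteration, and it is *stable* if its queue is positive recurrent. The mean transmit power is proportional to $\sum_m\nu_m\rho_m$.

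## III. Outline of the Analytical Framework

### A. Queueing Analysis

In a positive recurrent queue, departures balance arrivals. Every stable solution therefore satisfies

$$
\tilde\alpha a=T(\nu):=\sum_m\nu_mp_m,\qquad |\nu|<\tilde\alpha. \tag{4}
$$

An upper bound on the throughput $T$ thus applies to all schemes at once.

### B. Convexity of the Interference Kernels

A dot denotes $u\,d/du$, so that $\dot\kappa=\kappa(1-\kappa)$ and $\ddot\kappa=\dot\kappa(1-2\kappa)$. Writing $O(u)=\delta u^\delta\int_0^ut^{-\delta}(1+t)^{-1}dt$ gives

$$
\dot O=\delta K,\qquad \dot K=\delta K+\dot\kappa. \tag{5}
$$

We write $K_\delta$ when $\delta$ varies. For $\delta<\delta'<1$,

$$
K(u)=\int_0^1\dot\kappa(ut)\,t^{-\delta}\frac{dt}{t},\qquad O(u)=\delta\int_0^1K(ut)\frac{dt}t, \tag{6}
$$

$$
K_{\delta'}(u)=K_\delta(u)+(\delta'-\delta)\int_0^1K_\delta(ut)\,t^{-\delta'}\frac{dt}t. \tag{7}
$$

In each identity, (5) shows that both sides solve the same first-order linear equation. Both are at most a constant times $u$ near zero, and this determines the solution.

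Substituting $(1+ut)/(1+u)=1-\kappa(u)(1-t)$ in (1) gives

$$
S:=\frac K\kappa=1+\sum_{n\ge0}s_n\kappa^n,\qquad s_0=\frac\delta{1-\delta},\qquad s_n=\frac{n\,s_{n-1}}{n+1-\delta}. \tag{8}
$$

For $\gamma_1,\gamma_2>0$, let $\mathcal C(\gamma_1,\gamma_2)$ be the set of positive nondecreasing $C^2$ functions $F$ on $(0,\infty)$ such that

$$
\ddot F\ge\gamma_1\dot F,\qquad F(\ddot F+\gamma_2\dot F)\ge\dot F^2. \tag{9}
$$

The second condition says that a $2\times2$ matrix depending linearly on $F$ is positive semidefinite. Hence $\mathcal C(\gamma_1,\gamma_2)$ is a convex cone. It is also invariant under the dilations $F(u)\mapsto F(ut)$. Put $\phi_\gamma(v)=(v^\gamma-1)/\gamma$.

**Lemma 1.** *If $F\in\mathcal C(\gamma_1,\gamma_2)$, then for all $u,v>0$,*

$$
F(uv)\ge F(u)+\dot F(u)\,\phi_{\gamma_1}(v), \tag{10}
$$

$$
\log F(u/v)\ge\log F(u)-\frac{\dot F(u)}{F(u)}\,\phi_{\gamma_2}(v). \tag{11}
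$$

*Proof.* By (9), $F$ is convex in $u^{\gamma_1}$ and $\log F$ is convex in $u^{-\gamma_2}$. The bounds are the tangent lines. ∎

**Lemma 2.**

1. *If $2<\eta\le4$, then $K^w:=O+w\kappa\in\mathcal C(2/5,1/5)$ for all $w\in[0,1]$.*
2. *If $2<\eta\le5$, then $K\in\mathcal C(0.28,0.275)$.*

*Proof.* See Appendix A. ∎

### C. A Matrix Inequality

The next lemma reduces a global optimization over any number of traffic classes to a test on pairs.

**Lemma 3.** *Let $A$ be a real square matrix with unit diagonal. Then $\sum_iy_ie^{-(Ay)_i}\le1/e$ for all $y\ge0$ if and only if*

$$
\min\{A_{ij},A_{ji}\}\ge\exp\big(1-\max\{A_{ij},A_{ji}\}\big)\quad\text{for all }i,j. \tag{12}
$$

*Proof.* For necessity, take $y_i=1$, $y_j=\varepsilon$ and all other entries zero. At $\varepsilon=0$ the sum equals $1/e$ and has derivative $e^{-A_{ji}}-A_{ij}/e$. This must be nonpositive for every ordered pair.

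For sufficiency, let $\chi(b)=1+b$ for $b\ge0$ and $\chi(b)=e^b$ for $b\le0$. This function is $C^1$, and $\chi'(b)/\chi'(-b)=e^b$. Fix a positive probability vector $\pi$. For antisymmetric matrices $b$, put

$$
J_j(b)=\sum_i\pi_i\chi(b_{ij}),\qquad \Phi(b)=\sum_j\pi_j\log J_j(b).
$$

We claim that $\Phi\ge0$. Always $J_j\ge\pi_j$, and some $J_j$ tends to infinity as $\|b\|\to\infty$. So $\Phi$ has a minimizer. Differentiating there with respect to $b_{ij}=-b_{ji}$ gives $\chi'(b_{ij})/J_j=\chi'(-b_{ij})/J_i$, that is, $e^{b_{ij}}=J_j/J_i$.

Choose $j$ with the smallest $J_j$. Then $b_{ij}\le0$ for all $i$, so $J_j=\sum_i\pi_iJ_j/J_i$. Hence $\sum_i\pi_i/J_i=1$, and Jensen's inequality gives $\Phi\ge0$, as claimed.

Condition (12) forces $\max\{A_{ij},A_{ji}\}\ge1$. It therefore provides an antisymmetric $b$ with $A_{ij}\ge\chi(b_{ij})$ for all $i,j$. Discard the zero entries of $y\neq0$, let $T=\sum_iy_ie^{-(Ay)_i}$, and take $\pi_i=y_ie^{-(Ay)_i}/T$. With $t_j=y_jJ_j(b)/\pi_j$,

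$$
\log T=\sum_i\pi_i\Big[\log\frac{y_i}{\pi_i}-(Ay)_i\Big]\le\sum_j\pi_j(\log t_j-t_j)-\Phi(b)\le-1.\qquad∎
$$

## IV. Performance Analysis

We first treat the model of [5] with its gamma factor and noise. We then determine exactly when one level is optimal under Poisson interference.

### A. Optimality of Constant Power

For a probability vector $\pi$, write $\langle f\rangle=\sum_m\pi_mf_m$. The gamma factor gives intra-cell interference a different weight at each level. The following lemma bounds the effect of this difference.

**Lemma 4.** *Let $2<\eta\le4$, $w_m\in(0,1]$ and $V_m>0$, with $\langle V^{1/5}\rangle=1$. Put $\bar w=\langle w\rangle$ and $D=\log\bar w-\langle\log w\rangle\ge0$. Then for every $u>0$,*

$$
\sum_m\pi_mK^{w_m}(uV_m)\ge e^{-7D/2}K^{\bar w}(u).
$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $2<\eta\le4$, $c\in[7/2,\infty]$, $\theta>0$ and $\sigma^2\ge0$. For every profile $\nu$ there are a load $G$ and a level $\rho$ such that*

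$$
G\,p(G,\rho)\ge T(\nu),\qquad G\le|\nu|,\qquad \rho\le\max_m\rho_m,\qquad G\rho\le\sum_m\nu_m\rho_m .
$$

*Proof.* Suppose that $c<\infty$, and let $z_m=\sum_k\nu_k\kappa(\theta\rho_k/\rho_m)$. Define $\hat p_m$ by replacing the product of the gamma factors in (2) with $(1+z_m/c)^{-c}$. Then $\hat p_m\ge p_m$, so it suffices to bound $\hat T=\sum_m\nu_m\hat p_m$.

With $h(w)=c(\log w+1-w)$,

$$
-c\log(1+z/c)=\max_{w>0}\,[h(w)-wz], \tag{13}
$$

and the maximum is attained at $w=c/(c+z)$. Set

$$
w_m=\frac c{c+z_m},\quad \pi_m=\frac{\nu_m\hat p_m}{\hat T},\quad v_m=\frac{\nu_m}{\pi_m},\quad J_k=\sum_m\pi_mK^{w_m}\Big(\frac{\theta\rho_k}{\rho_m}\Big),\quad \frac1\rho=\sum_m\frac{\pi_m}{\rho_m}.
$$

Let $\bar w$ and $D$ be as in Lemma 4, so that $\langle h(w)\rangle=h(\bar w)-cD$. Averaging the identity $\log\hat T=\log v_m+\log\hat p_m$ gives

$$
\log\hat T=\log G-\frac{\theta\sigma^2}\rho+h(\bar w)-\langle vJ\rangle,\qquad G:=e^{\langle\log v\rangle-cD}. \tag{14}
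$$

Choose $\bar\rho$ so that $V_m=\bar\rho/\rho_m$ satisfies $\langle V^{1/5}\rangle=1$. Lemma 4 with $u=\theta/V_k$ gives $J_k\ge e^{-cD}K^{\bar w}(\theta/V_k)$. Since $\langle\phi_{1/5}(V)\rangle=0$, Lemma 2 and (11) yield

$$
\langle\log J\rangle\ge-cD+\log K^{\bar w}(\theta).
$$

The arithmetic-geometric mean inequality now gives $\langle vJ\rangle\ge G\,[O(\theta)+\bar w\kappa(\theta)]$. Substituting in (14) and applying (13) with $z=G\kappa(\theta)$ proves $\hat T\le Gp(G,\rho)$.

The level $\rho$ is a harmonic mean of the $\rho_m$, so it is at most their geometric mean and their maximum. For $r=0,1$,

$$
G\rho^r\le\exp\sum_m\pi_m\log(v_m\rho_m^r)\le\sum_m\nu_m\rho_m^r .
$$

For $c=\infty$, the same proof applies with $w_m=1$ and with the terms $h$ and $cD$ omitted. ∎

### B. Stability Frontier over All Schemes

The logarithmic derivative of $Gp(G,\rho)$ with respect to $\log G$ is $1-GO(\theta)-G\kappa(\theta)/(1+G\kappa(\theta)/c)$, which decreases strictly. Hence $Gp(G,\rho)$ increases strictly up to

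$$
G_0=\frac2{B+\sqrt{B^2+4O(\theta)\kappa(\theta)/c}},\qquad B=O(\theta)+\Big(1-\frac1c\Big)\kappa(\theta), \tag{15}
$$

and decreases afterwards.

**Theorem 2.** *Under the assumptions of Theorem 1, let all levels be at most $\rho_{\max}$. Put*

$$
G^*=\min\{\tilde\alpha,G_0\},\qquad p^*=p(G^*,\rho_{\max}),\qquad a^*=G^*p^*/\tilde\alpha .
$$

1. *If $a>a^*$, no scheme has a stable solution.*
2. *If $a<a^*$, the backoff scheme with level $\rho_{\max}$ and*
$$
\frac1q=1+\frac{\tilde\alpha/G^*-1}{1-p^*} \tag{16}
$$
*has exactly one solution. It is stable, and the iteration converges to it from every starting point.*
3. *Suppose that some scheme has a stable solution at rate $a$. Then the baseline scheme, at a suitable level, has a stable solution at the same rate with no larger attempt rate, peak level, mean power or mean service time.*

*Proof.* Part 1 follows from (4), Theorem 1 and (15).

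For part 2, write $p=p(G,\rho_{\max})$ and $\tau=1/q-1$. A packet needs on average $1/p$ attempts and $(1+\tau(1-p))/p$ slots. The iteration therefore maps the load $G$ to

$$
H(G)=\min\Big\{\frac{\tilde\alpha a}{p},\ \frac{\tilde\alpha}{1+\tau(1-p)}\Big\},
$$

and the queue is positive recurrent exactly when the first term is strictly smaller. The first term increases with $G$ and is below $G^*$ at $G=G^*$. The second is nonincreasing and equals $G^*$ there, by (16).

So $H$ takes values in $[0,G^*]$. On that interval the queue is positive recurrent and $H$ is continuous and increasing. Its fixed points solve $Gp(G,\rho_{\max})=\tilde\alpha a$, which has exactly one root in $[0,G^*]$. After one step the iterates are monotone, so they converge to that root.

For part 3, apply Theorem 1 to the profile of the given solution. By continuity there is $G_1\le G\le|\nu|<\tilde\alpha$ with $G_1p(G_1,\rho)=\tilde\alpha a$. This is a stable baseline solution with the required attempt rate and powers. Its mean service time is $G_1/(\tilde\alpha a)$. By Little's law, that of the given scheme is its backlog probability divided by $a$, which is at least $|\nu|/(\tilde\alpha a)$. ∎

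The baseline scheme may have an unstable solution alongside its stable one. The role of (16) is to remove it, and this choice of $q$ requires no knowledge of $a$.

### C. An Exact Criterion and the Critical Exponent

For any positive nondecreasing kernel $F$, define

$$
T_F(\nu)=\sum_m\nu_m\exp\Big(-\sum_k\nu_kF(\theta\rho_k/\rho_m)\Big). \tag{17}
$$

With $F=K$, this is $T$ for $c=\infty$ and $\sigma^2=0$. With $F=\kappa$, it is the exact throughput of a noise-free isolated cell with Poisson attempts. One level achieves at most $1/(eF(\theta))$, at load $1/F(\theta)$. We call $F$ *gain-free at $\theta$* if no profile achieves more.

**Theorem 3.** *Let $0<G\le1/F(\theta)$. A single level with load $G$ maximizes $T_F$ over all profiles with $|\nu|\le G$ if and only if*

$$
G\,[F(\theta)-F(\theta/x)]\le1-e^{-G[F(\theta x)-F(\theta)]}\quad\text{for all }x>1. \tag{18}
$$

*Moreover, $F$ is gain-free at $\theta$ if and only if*

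$$
\frac{F(\theta/x)}{F(\theta)}\ge\exp\Big(1-\frac{F(\theta x)}{F(\theta)}\Big)\quad\text{for all }x>1. \tag{19}
$$

*Proof.* Move a load $\varepsilon$ from the single level $\rho$ to $\rho/x$. The derivative of $T_F$ at $\varepsilon=0$ is $e^{-GF(\theta)}$ times the difference between the left and right sides of (18). So (18) is necessary.

Conversely, (18) says that $A_{mk}=1+G[F(\theta\rho_k/\rho_m)-F(\theta)]$ satisfies (12). Lemma 3 with $y=\nu/G$ gives

$$
T_F(\nu)\le G\exp\big(-1+(1-GF(\theta))\,|\nu|/G\big).
$$

This is at most $Ge^{-GF(\theta)}$ when $|\nu|\le G$. For $G=1/F(\theta)$, the bound does not depend on $|\nu|$, and (18) becomes (19). ∎

**Corollary 1.** *In the isolated cell, with load constraint $|\nu|\le G\le1+1/\theta$, one level is optimal if and only if*

$$
\frac{\theta G}{1+\theta}\le1-e^{-G/(1+\theta)}.
$$

*In particular, $\kappa$ is not gain-free at any $\theta$.*

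*Proof.* Let $d_+=G[\kappa(\theta x)-\kappa(\theta)]$ and $d_-=G[\kappa(\theta)-\kappa(\theta/x)]$. Then $1/d_--1/d_+=(1-\theta^2)/(G\theta)$ for every $x$. Condition (18) requires this constant to be at least $\psi(d_+)$, where $\psi(d)=(1-e^{-d})^{-1}-1/d$. Since $\psi'(d)=d^{-2}-(2\sinh(d/2))^{-2}>0$, the binding case is $x\to\infty$. ∎

The network behaves differently from the isolated cell.

**Theorem 4.** *Let $c=\infty$ and $\sigma^2=0$. There is a constant $\eta^*\in[5,5.6)$ with the following properties.*

1. *If $2<\eta\le\eta^*$, then $K$ is gain-free at every $\theta$.*
2. *If $\eta>\eta^*$, then several levels beat one for a nonempty set of thresholds. For each such $\eta$, this set is bounded away from $0$ and $\infty$.*

*Proof.* Let $E$ be the set of $\eta>2$ for which (19) holds for $K$ at every $\theta$. By continuity, $E$ is closed in $(2,\infty)$. Writing the exponential as the supremum of its tangents turns (19) into

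$$
e^{r}F(\theta/x)+F(\theta x)\ge(2+r)F(\theta)\quad\text{for all }r\in\mathbb R,\ x>1 .
$$

These conditions are linear in $F$. By (7), if $\eta\in E$ then $(2,\eta]\subset E$.

Every $F\in\mathcal C(\gamma,\gamma)$ satisfies (19), because Lemma 1 gives

$$
\frac{F(\theta x)}{F(\theta)}-1\ge\frac{\dot F(\theta)}{F(\theta)}\phi_\gamma(x)\ge\log\frac{F(\theta)}{F(\theta/x)}. \tag{20}
$$

Hence $5\in E$ by Lemma 2.

Next, (19) for $K$ says that $f(s)\ge0$ for all $s>0$, where

$$
f(s)=\frac{K(\theta e^s)}{K(\theta)}-1+\log\frac{K(\theta e^{-s})}{K(\theta)}.
$$

We have $f(0)=f'(0)=0$ and

$$
f''(s)=\frac{\ddot K(\theta e^s)}{K(\theta)}+\Big(\frac{\ddot K}K-\frac{\dot K^2}{K^2}\Big)(\theta e^{-s}). \tag{21}
$$

By (5), $K^2f''(0)=\delta^2K^2+2K\dot\kappa(1-2\kappa)-\dot\kappa^2$, evaluated at $\theta$. At $\theta=2$ this equals $\dot\kappa^2(9\delta^2S^2-2S-1)$. Take $\eta=5.6$, so that $\delta=5/14$. The coefficients in (8) decrease, and therefore

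$$
S\le1+s_0+\tfrac23s_1+\tfrac43s_2<2.13 .
$$

The quadratic $9\delta^2S^2-2S-1$ is negative on $[0,2.13]$. Thus $f''(0)<0$ and $5.6\notin E$. We conclude that $E=(2,\eta^*]$ with $5\le\eta^*<5.6$.

Finally, fix any $\eta>2$. By (5) and (8), $\dot K/K=\delta+(1-\kappa)/S\in[\delta,1]$. So $f(s)\ge e^{\delta s}-1-s\ge0$ beyond some $\bar s$ that does not depend on $\theta$. Also, $(\dot K/K,\ddot K/K)$ tends to $(1,1)$ at zero and to $(\delta,\delta^2)$ at infinity. By (21), $f''>0$ on $[0,\bar s]$ for all sufficiently small or large $\theta$. At those thresholds $K$ is gain-free. ∎

**Remark 1.** The gain in part 2 is realized by a scheme whenever $\tilde\alpha>|\nu|$ for an improving profile $\nu$. Draw the level of each attempt independently, with probabilities $\nu_m/|\nu|$. The success probability is then $T(\nu)/|\nu|$, so $\nu/\tilde\alpha$ is a stable solution at $a=T(\nu)/\tilde\alpha$. No single-level scheme has a stable solution at that rate.

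### D. Shadowed Lattice Networks

We now drop Approximation 1. Place the BSs on a planar lattice and let the devices be Poisson and saturated. Besides Rayleigh fading, each device-BS link has an independent shadowing factor $e^{\varsigma Z}$, with $Z$ standard normal. A device attaches to the BS with the largest mean gain and inverts that gain. In each slot it independently chooses a level or stays silent, with probabilities common to all devices. There is no noise.

Błaszczyszyn, Karray and Keeler [13] showed that strong shadowing makes such a network look Poissonian. We prove a uniform estimate of this kind, which gives exact optimality at finite $\varsigma$.

**Theorem 5.** *For every lattice and every $2<\eta\le5$, there is $\varsigma_0$ such that the following holds for all $\varsigma\ge\varsigma_0$ and all $\theta>0$. The mean throughput per BS of this network is maximized, over all profiles, by a single level.*

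*Proof.* See Appendix C. ∎

## V. Numerical Results

Table I evaluates (3) and (15) for the parameters of [5], namely $\eta=4$, $c=3.575$ and $\sigma^2=-90$ dBm. In [5], the constant-power schemes use $-90$ dBm, while the ladder reaches $-70$ dBm.

**Table I.** The frontier $\tilde\alpha a^*$ in packets per BS, code and slot, for $\tilde\alpha\ge G_0$.

| $\theta$ (dB) | $G_0$ | $\rho_{\max}=-90$ dBm | $\rho_{\max}=-70$ dBm | $\rho_{\max}\to\infty$ |
|---|---|---|---|---|
| $-10$ | 5.67 | 1.830 | 2.021 | 2.023 |
| $-6$ | 2.44 | 0.679 | 0.871 | 0.874 |
| $-2$ | 1.14 | 0.218 | 0.407 | 0.410 |
| $0$ | 0.81 | 0.107 | 0.289 | 0.292 |

The extra 20 dB is worth about 10% at $\theta=-10$ dB and a factor of 2.7 at 0 dB. This is consistent with the advantage of ramping reported in [5] at high thresholds. By Theorem 2, no such advantage remains when backoff may use the same peak level.

At $a=0.1$, [5, Table I] lists three unstable cases for backoff. Two become stable at $-70$ dBm: $(\tilde\alpha,\theta)=(4,-2\text{ dB})$ with $q\approx0.20$, and $(8,-6\text{ dB})$ with $q\approx0.22$. In the third case, $(8,-2\text{ dB})$, no scheme has a stable solution at any power.

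## VI. Conclusions

In the model of [5] with $2<\eta\le4$, power ramping cannot extend the stability frontier of constant-power backoff at equal peak power. For Poisson interference without noise, the optimality of one level is decided by pairs of levels. The capture gain, which is present at every threshold in an isolated cell, vanishes at every threshold in the network exactly when $\eta\le\eta^*$.

The stability statements concern solutions of the decoupled model. We make no claim about the exact system of interacting queues, nor about interference cancellation or levels that depend on location. The precise value of $\eta^*$, and the case $\eta>4$ with finite $c$, remain open.

## Appendix

### A. Proof of Lemma 2

By (7), $K_{\delta'}$ is a positive mixture of dilates of $K_\delta$ whenever $\delta'>\delta$. By (6), $K^w=(1-w)O+wK$ is a positive mixture of dilates of $K$. We may differentiate under these integrals, since $K$, $\dot K$ and $|\ddot K|$ are at most a constant times $u$. It therefore suffices to treat $K$ at $\delta=1/2$ and $\delta=2/5$.

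By (5), the conditions (9) for $K=\kappa S$ read

$$
\delta(\delta-\gamma_1)S+(1-\kappa)(1+\delta-\gamma_1-2\kappa)\ge0, \tag{22}
$$

$$
\gamma_2\delta S+(1-\kappa)(1-\delta+\gamma_2-2\kappa)-(1-\kappa)^2/S\ge0. \tag{23}
$$

Both left sides increase with $S$, so we may replace $S$ by a positive lower bound $S_0$. Write $\kappa=\frac12+t$, where $|t|<\frac12$.

*Case $\delta=1/2$, $(\gamma_1,\gamma_2)=(0.4,0.2)$.* By (8), $S$ is convex in $\kappa$. At $\kappa=1/2$ it has value $1+\pi/2$ and, by (5), slope $2$. Hence $S\ge S_0=1.55+2\kappa$. The left side of (22) becomes $2\kappa^2-3\kappa+1.1775$. The left side of (23), multiplied by $10S_0$, becomes

$$
0.1775-0.65t+31t^2+40t^3\ge0.1775-0.65t+11t^2.
$$

Both quadratics have negative discriminant, so they are positive.

*Case $\delta=2/5$, $(\gamma_1,\gamma_2)=(0.28,0.275)$.* By (8),

$$
S\ge\tfrac53+\tfrac5{12}\kappa+\tfrac{25}{78}\kappa^2\ge S_0=1.6+0.7\kappa,
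$$

where the last difference has negative discriminant. The left side of (22) becomes $2\kappa^2-3.0864\kappa+1.1968$. The left side of (23), multiplied by $S_0$, becomes

$$
0.0464-0.4497t+2.3414t^2+1.4t^3\ge0.0464-0.4497t+1.6414t^2.
$$

Again both quadratics have negative discriminant. All decimals in this proof are exact. ∎

### B. Proof of Lemma 4

All kernels are evaluated at $u$ unless indicated otherwise. Since $\delta\ge1/2$, (5) and (8) give $O\ge\kappa$ and $\dot O\ge\kappa\ge\dot\kappa$.

Let $X_m=\phi_{1/5}(V_m)$ and $\Delta=\langle(w-\bar w)^2\rangle$. Then $\langle X\rangle=0$ and $\phi_{2/5}(V_m)=X_m+X_m^2/10$. Lemma 2 and (10) give

$$
K^{w_m}(uV_m)\ge K^{w_m}+(\dot O+w_m\dot\kappa)(X_m+X_m^2/10).
$$

Averaging and completing the square,

$$
\sum_m\pi_mK^{w_m}(uV_m)\ge K^{\bar w}+\Big\langle\dot\kappa(w-\bar w)X+\frac{\kappa X^2}{10}\Big\rangle\ge K^{\bar w}-\frac52\kappa\Delta\ge(1-\xi)K^{\bar w},
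$$

where $\xi=5\Delta/(2(1+\bar w))$.

Since $\Delta\le\bar w(1-\bar w)\le(1+\bar w)/5$, we have $\xi\le1/2$, and so $1-\xi\ge4^{-\xi}$. Also, because $w_m\le1$,

$$
D=\Big\langle\int_{\bar w}^{w}\frac{t-\bar w}{t\,\bar w}\,dt\Big\rangle\ge\frac{\Delta}{2\bar w}\ge\frac{2\xi}5 .
$$

Therefore $1-\xi\ge e^{-5D\log2}\ge e^{-7D/2}$. ∎

### C. Proof of Theorem 5

Scale the lattice so that the Voronoi cell $\mathcal V$ of the origin has unit area. For a device at $y$, let $g\le1$ be its mean gain to the origin divided by its largest mean gain. Put $N(t)=\int_{\mathbb R^2}\mathbb P_y\{g\ge t\}\,dy$. By periodicity, $N(1)=1$.

The transmitters at each level form independent Poisson processes. Rayleigh fading, Mecke's formula and the Poisson generating functional show that the throughput is exactly (17), with

$$
F(u)=\int_{\mathbb R^2}\mathbb E_y[\kappa(ug)]\,dy=\int_0^1\dot\kappa(ut)N(t)\frac{dt}t .
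$$

We prove below that

$$
\omega:=\sup_{0<t\le1}|t^\delta N(t)-1|\to0\quad\text{as }\varsigma\to\infty. \tag{24}
$$

The first two dot-derivatives of $\dot\kappa$ are $\dot\kappa(1-2\kappa)$ and $\dot\kappa(1-6\kappa+6\kappa^2)$, both at most $\dot\kappa$ in modulus. By (6), $F$, $\dot F$ and $\ddot F$ are therefore within $\omega K$ of $K$, $\dot K$ and $\ddot K$.

Take $\gamma=0.2775$. By Lemma 2 and $\dot K\ge\delta K$, the kernel $K$ satisfies (9) for $\gamma_1=\gamma_2=\gamma$ with margins at least $0.0025\,\delta K$ and $0.0025\,\delta K^2$. Since $\dot K\le K$ and $|\ddot K|\le K$, it follows that $F\in\mathcal C(\gamma,\gamma)$ for small $\omega$. Theorem 3 and (20) then give the result.

*Proof of (24).* Let $W_z$ be the $\delta$th power of the shadowing towards BS $z$, normalized to mean one. Then $\varepsilon:=\mathbb E\sqrt{W_z}=e^{-\delta^2\varsigma^2/8}\to0$. Put $L_z=\pi\|y-z\|^2/W_z$ and $s=t^{-\delta}\ge1$. By periodicity,

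$$
N(t)=\int_{\mathcal V}n_y(s)\,dy,\qquad n_y(s)=\sum_z\mathbb P\Big\{L_z\le s\min_{z'\ne z}L_{z'}\Big\}.
$$

Let $R$ be the covering radius of the lattice, and let $y\in\mathcal V\setminus\{0\}$. The number of BSs within distance $r$ of $y$ lies between $\pi(r-R)_+^2$ and $\pi(r+R)^2$, and it vanishes for $r<\|y\|$. So it differs from $\pi r^2$ by at most $3\pi R^2r/\|y\|$. Taking $r=\sqrt{\ell W_0/\pi}$ and averaging shows that $\mu_y(\ell)=\sum_z\mathbb P\{L_z\le\ell\}$ satisfies

$$
|\mu_y(\ell)-\ell|\le C\varepsilon\sqrt\ell/\|y\|,\qquad \mu_y(\ell)\ge\ell-C\sqrt\ell, \tag{25}
$$

where $C$ depends only on the lattice.

Let $L^-=\min_zL_z$ and $L^+=\min_{z\ne0}L_z$. The origin is a nearest BS to $y$, so $\min_{z'\ne z}L_{z'}$ lies stochastically between $L^-$ and $L^+$. It is also independent of $L_z$. Hence

$$
\mathbb E\,\mu_y(sL^-)\le n_y(s)\le\mathbb E\,\mu_y(sL^+). \tag{26}
$$

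By (25), $\mathbb P\{L^\pm>\ell\}\le e^{1-\ell+C\sqrt\ell}$, uniformly in $y$ and $\varsigma$. For fixed $y$ and $\ell$, Markov's inequality gives $\max_z\mathbb P\{L_z\le\ell\}\le\varepsilon\sqrt\ell/\|y\|\to0$, while $\mu_y(\ell)\to\ell$. Thus $\mathbb P\{L^\pm>\ell\}\to e^{-\ell}$, and $\mathbb EL^\pm\to1$ boundedly. By (25) and (26), there is a constant $C'$ such that

$$
\sup_{s\ge1}\Big|\frac{n_y(s)}s-1\Big|\le\max_\pm|\mathbb EL^\pm-1|+\frac{C'\varepsilon}{\|y\|}.
$$

Since $1/\|y\|$ is integrable over $\mathcal V$, dominated convergence proves (24). ∎
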